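\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On implicit regularization for typical data:\\ the window before the rank one bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well gradient flow for matrix factorization, started at $\delta I$, minimizes the nuclear norm for $q\ll n/\log^2n$ random positive semi-definite measurements of fixed rank in dimension $n$. We use the relative error of Belabbas, which is $0$ at the best interpolant and $1$ at the worst. For equal labels and small $\delta$, it tends to zero if and only if $\sqrt{n/q}\ll\log(1/\delta)\ll n^{1/2}q^{1/6}$. At the upper end of this window its limit is a functional of the Airy point process, and beyond it the limit is $\frac12-\frac1\pi$ for rank one measurements. For labels with finitely many values, the best limit over all small $\delta$ is $\frac12(1-\sqrt s)$, where $s$ is the share of the largest labels in the sum of all labels.
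\end{abstract}

\section{Introduction}

A model with more parameters than data can fit its training set in many ways, and the training algorithm chooses among them. The study of implicit regularization seeks to describe this choice by a second optimization problem. For gradient methods the choice depends on the size of the initial state, and the regularizing effect is usually sought in the limit where this size tends to zero. We show that for matrix factorization with random data, the effect can be present at small sizes and partly lost in the limit.

\paragraph{The question and our approach} Given positive semi-definite (psd) matrices $A_i\in\R^{n\times n}$ and labels $y_i>0$, gradient flow on a factorization $X=UU^\top$ induces the primal flow
\begin{equation}\label{eq:primal}
\dot X=-\sum_{i=1}^q\big(\tr(A_iX)-y_i\big)(A_iX+XA_i),\qquad X(0)=\delta I .
\end{equation}
Gunasekar et al.~\cite{GWB} conjectured that, as $\delta\to0$, its end point minimizes the nuclear norm among the psd solutions of $\tr(A_iX)=y_i$. They proved this for commuting $A_i$, a case in which the dependence on the scale is also understood~\cite{Wood}. Under restricted isometry, which requires at least of order $n$ measurements, small initialization recovers a planted low rank matrix~\cite{LMZ,SS}. In general the conjecture is false: Li, Luo and Lyu~\cite{LLL} constructed a counterexample, see also~\cite{RC}. Random rank one measurements with $q$ of order $n^2$ are studied in~\cite{MBB}.

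Belabbas~\cite{Bel} considered the regime in which the ranks of the $A_i$ add up to at most $n$. He found a normal form for the flow, showed that trajectories pass near a rank one matrix (the \emph{rank one bottleneck}), and proposed to grade the end point by its position between the best and the worst interpolant. His analysis of optimality assumes a tame spectrum for $\sum A_i$, which random data do not have. He suggests that the conjecture appears to hold for typical data. Yet in one of his experiments, with $4\times4$ matrices, the error is smallest at a positive value of $\delta$. This leads us to ask: \emph{what is the relative error for typical data, as a function of $\delta$?} We answer this for Gaussian measurements. To our knowledge, neither the resulting window of scales nor the limiting errors were known.

The main step is to show that the flow acts as an explicit rounding procedure, applied to a matrix exponential in which $\log(1/\delta)$ plays the role of an inverse temperature. Several ingredients have precedents. The early phase of the flow is known to be a power iteration~\cite{Bel,LLL,SS}. In the Sherrington--Kirkpatrick model, taking the signs of the top eigenvector loses a factor $2/\pi$~\cite{ALR}, whereas normalizing the rows of a matrix of many top eigenvectors nearly solves the semi-definite relaxation~\cite{MS}. The flow turns out to interpolate between these two procedures. The exponent $2/3$ at which it switches is the one found in~\cite{FPS} for the relaxation of the spherical model, and our constant $\gamma_r$ is that of the rank constrained Grothendieck inequality~\cite{BOV}.

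\section{Implicit regularization for typical data}

\subsection{Random data and the relative error}

Fix an integer $r\ge1$. Let $B_1,\dots,B_q\in\R^{n\times r}$ have independent $N(0,1/n)$ entries, and set
\[
A_i=B_iB_i^\top,\qquad B=(B_1\ \cdots\ B_q),\qquad m=rq,\qquad \eps=\sqrt{m/n},\qquad \beta=\eps\log(1/\delta).
\]
The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $q\to\infty$ and $\eps\log n\to0$.
\item[(A2)] The labels are deterministic and take values in a fixed finite set, each value with a positive limiting frequency. After rescaling $X$ and time, the largest value is $1$. We fix $a>0$ such that the other values lie in $[a,1-a]$, and set $a=1$ if there are none.
\item[(A3)] The initial state is small: $0<\delta\le n^{-3/a}$.
\end{enumerate}
For $r=1$ and equal labels, the task is to fit a centered ellipsoid through $q$ random points.

On the orthogonal complement of the span of $B$, the matrix $X(t)$ stays equal to $\delta I$. Let $K$ denote the trace of the restriction of $X$ to the span of $B$, and let $K_{\min}$, $K_{\max}$ be its extreme values over psd interpolants. Then $K_{\min}$ is the least nuclear norm of an interpolant. The {\bf relative error} of~\cite{Bel} is
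\[
\cE=\frac{K(X(\infty))-K_{\min}}{K_{\max}-K_{\min}} .
\]
In our regime $K_{\max}/K_{\min}=1+O(\eps)$, so the plain ratio of norms does not separate good interpolants from bad ones. This is the situation for which the normalization was introduced. An interpolant that ignores the correlations between measurements, such as one with $B^\top XB$ diagonal and deterministic, has $\cE\to\frac12$.

\subsection{The results and a blueprint of the proof}

For equal labels we obtain the following limits (Theorem~\ref{th:equal}). Here $\mathsf I_1,\mathsf I_2$ are modified Bessel functions, and
\[
\gamma_r=\frac2r\Big(\frac{\Gamma((r+1)/2)}{\Gamma(r/2)}\Big)^2,\qquad\text{so that }\gamma_1=\frac2\pi,\quad\gamma_2=\frac\pi4 .
\]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
scale of the initial state & limit of $\cE$\\\hline
$\beta\to b<\infty$ & $\frac12\big(1-\mathsf I_2(2b)/\mathsf I_1(2b)\big)$\\
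$1\ll\beta\ll m^{2/3}$ & $0$\\
$\beta\sim\tau m^{2/3}$ & a positive functional of the Airy point process\\
$\beta\gg m^{2/3}$, including $\delta\to0$ & $\frac12(1-\gamma_r)$
\end{tabular}
\end{center}
The window closes at the scale where the rank one bottleneck sets in. For unequal labels there is no such window, and we find the best error that a choice of $\delta$ can achieve, as well as the error in the limit $\delta\to0$ (Theorem~\ref{th:unequal}).

The proof has the following steps.
\begin{enumerate}
\item We show that the flow ends at an interpolant, and that it moves little once the loss is small on average, however many saddles it still visits. ({\it Cor.~\ref{cor:feas} and Th.~\ref{th:drift}})
\item We identify the end point, for any nearly orthonormal data, as a rounding of a matrix exponential. ({\it Lem.~\ref{lem:linear} and Th.~\ref{th:round}})
\item We compute the range of the regularization problem. ({\it Prop.~\ref{prop:range}})
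\item We evaluate the rounding for equal labels from the statistics of the spectral edge. ({\it Lem.~\ref{lem:weights} and Th.~\ref{th:equal}})
\item We evaluate it for unequal labels by decoupling the largest labels from the others. ({\it Lem.~\ref{lem:decouple} and Th.~\ref{th:unequal}})
\end{enumerate}

\section{Background and notation}

\paragraph{Problem set-up} We split $x\in\R^{m\times k}$ into blocks $x_1,\dots,x_q$ of $r$ rows. The Frobenius norm is written $|\cdot|$ for blocks and $\|\cdot\|$ for whole matrices. Define $Q$ and $G$ by
\[
Q=B^\top B=I+\eps G .
\]
The normal form of~\cite{Bel} is $B^\top X(t)B=x(t)x(t)^\top$, where
\begin{equation}\label{eq:normal}
\dot x=QF(x),\qquad F(x)_i=(y_i-|x_i|^2)\,x_i,\qquad x(0)=\sqrt\delta\,Q^{1/2}.
\end{equation}
This is checked by differentiating both sides. We have $F=-\nabla J$ for $J(x)=\frac14\sum_i(|x_i|^2-y_i)^2$, and $K=\tr(x^\top Q^{-1}x)$. We call $x$ {\bf feasible} if $J(x)=0$. If $\|G\|_\op\le3$, then for feasible $x$
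\begin{equation}\label{eq:KH}
K(x)=\sum_iy_i-\eps q\,\big(H(x)+O(\eps)\big),\qquad H(x):=\frac1q\tr(x^\top Gx).
\end{equation}

\paragraph{Notation and conventions} Constants $c,C>0$ depend only on $r$ and the limiting label distribution, and may change from line to line. We write $x\approx x'$ if $\|x-x'\|=o(\sqrt q)$. For matrices of norm $O(\sqrt q)$ this implies $H(x)-H(x')\to0$. Limits of random quantities are in probability unless stated otherwise.

We let $T=\{i: y_i=1\}$, let $S$ be its complement, and set $\kappa=\lim|T|/q$. The same letters index the corresponding submatrices, as in $B_T$ and $G_{ST}$. The matrix $Y\in\R^{m\times m}$ is diagonal with blocks $y_iI_r$, and $\av{f(y)}=\lim\frac1q\sum_if(y_i)$.

For $\sigma\in\R^{m\times k}$ we set $\hat\sigma_i=\sigma_i/|\sigma_i|$, with $\hat0=0$, and $N_\eta(\sigma)=\frac1q\#\{i:|\sigma_i|\le\eta\}$. Since $|\hat u-\hat v|\le2|u-v|/|u|$,
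\begin{equation}\label{eq:normalize}
\tfrac1q\|\hat\sigma-\hat\sigma'\|^2\le4N_\eta(\sigma)+\tfrac4{q\eta^2}\|\sigma-\sigma'\|^2 .
\end{equation}
By convexity, a probability vector $p$ and positive random variables $\omega_k$ satisfy
\begin{equation}\label{eq:smallball}
\E\Big(\sum_kp_k\omega_k\Big)^{-1/4}\le\max_k\E\,\omega_k^{-1/4}.
\end{equation}
In particular, $\E|v|^{-1/2}\le C(\E|v|^2)^{-1/4}$ for every centered Gaussian vector $v$.

\paragraph{Facts about Wishart matrices} The law of $G$ is invariant under orthogonal conjugation. We use three results on its eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, valid when $m\to\infty$ and $m/n\to0$.
\begin{enumerate}
\item[(W1)] Their empirical distribution tends to the semicircle law on $[-2,2]$, and $\|G\|_\op\to2$ \cite{BY,DS}.
\item[(W2)] The variables $\mu_k=m^{2/3}(2+\eps-\lambda_k)$ converge, in finite dimensional distributions, to the eigenvalues $\Lambda_1<\Lambda_2<\cdots$ of the stochastic Airy operator $-\frac{d^2}{dt^2}+t+2W'(t)$. Here $W'$ is white noise, and the operator acts on the half-line with a Dirichlet condition. Almost surely the $\Lambda_k$ are distinct and tend to infinity \cite[Th.~1.4, Prop.~3.5]{RRV}. The points $-\Lambda_k$ form the Airy point process of the real ensembles.
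\item[(W3)] For each $c>0$, the expectation of $\tr\big(Q/(1+\eps)^2\big)^{\lfloor cm^{2/3}/\eps\rfloor}$ stays bounded \cite[Th.~4.1]{Pec}.
\end{enumerate}
In view of (W1), we discard the event $\|G\|_\op>3$ whenever convenient.

\section{Length and drift of the trajectories}

This section is deterministic. We consider any solution of $\dot x=QF(x)$ with $\frac12I\preceq Q\preceq2I$ and $y_i\in[a,1]$, and write $J_0=J(x(0))$. Constants depend only on $a$.

Even when $J_0=o(q)$, many blocks may sit near zero and escape one after another, each moving the others along their spheres. We first bound the length of the trajectory. We then show that the net displacement is about the square root of that bound.

We use two inequalities. Let $d_i$ be the distance from $|x_i|$ to $\{0,\sqrt{y_i}\}$. Then
\begin{equation}\label{eq:basic}
-\dot J\ge\tfrac12\|F\|^2\ge\tfrac14\|F\|\,\|\dot x\|,\qquad
|F_i|=|x_i|\,\big||x_i|-\sqrt{y_i}\big|\,\big(|x_i|+\sqrt{y_i}\big)\ge\tfrac a2d_i .
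\end{equation}

\paragraph{Length} The next lemma is the classical \L ojasiewicz argument, combined with a count of the saddles visited.

\begin{lemma}\label{lem:length}
The trajectory $x(t)$, $t\ge0$, has length at most $C(1+J_0)$.
\end{lemma}
\begin{proof}
The function $d=(\sum d_i^2)^{1/2}$ is $1$-Lipschitz in $x$. Let $d_0=\sqrt a/4$. By~\eqref{eq:basic}, the part of the trajectory where $d\ge d_0/2$ has length at most $CJ_0$.

The remaining part is covered by those maximal time intervals on which $d<d_0$ and in which $d$ drops below $d_0/2$. Each of them, except possibly the first, contains a piece of length $d_0/2$ on which $d\ge d_0/2$. There are therefore at most $1+CJ_0$ of them. On such an interval, each $|x_i|$ stays near the same one of the values $0,\sqrt{y_i}$. If $J_*$ is the corresponding critical value, then $|J-J_*|\le Cd^2\le C\min(1,\|F\|^2)$. Hence $\|\dot x\|\le-C\dot J/\sqrt{|J-J_*|}$, and integration bounds the length on the interval by $C$.
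\end{proof}

\begin{corollary}\label{cor:feas}
The solution of~\eqref{eq:normal} converges to a feasible point.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:length} it converges to a zero of $F$. We have $\frac d{dt}\log\det x=\sum_i(y_i-|x_i|^2)\tr Q_{ii}$. If some block of the limit were zero, the right side would tend to a positive number, and $\det x$ would be unbounded.
\end{proof}

\paragraph{Drift} The direction of a block changes only through its coupling to the others. We control the accumulated effect by the dyadic sewing argument familiar from rough paths~\cite{Gub}, applied to all blocks at once.

\begin{theorem}\label{th:drift}
There is $\nu_0=\nu_0(a)>0$ such that, if $\nu:=\|Q-I\|_\op\le\nu_0$, then
\[
\|x(t)-x(0)\|^2\le C(1+J_0)^{1+C\nu}\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
For a time interval $\cI=[t_1,t_2]$, write $x[\cI]=x(t_2)-x(t_1)$. Let $w=(I-Q^{-1})x$, so that $\dot x=F+\dot w$ and $\|w[\cI]\|\le2\nu\|x[\cI]\|$. Let $\Pi(u)$ be the derivative of $u\mapsto u/|u|$, multiplied by a Lipschitz cutoff that equals $0$ for $|u|\le0.2\sqrt a$ and $1$ for $|u|\ge0.4\sqrt a$. The map $\Pi$ is bounded and Lipschitz, with constants independent of the dimension. Set
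\[
\Delta_i(\cI)=\int_\cI|F_i|\,|\dot x_i|\,dt,\qquad
\Xi_i(\cI)=\int_\cI\big(\Pi(x_i(t))-\Pi(x_i(t_1))\big)\dot w_i\,dt .
\]
We claim that
\begin{equation}\label{eq:oneblock}
|x_i[\cI]|^2\le C\big(\Delta_i(\cI)+|w_i[\cI]|^2+|\Xi_i(\cI)|\big).
\end{equation}
Let $\varrho$ be the maximum and $o$ the oscillation of $|x_i|$ on $\cI$. Integrating $|F_i|\ge\frac a2d_i$ over the range of $|x_i|$ gives $o^2\le C\Delta_i$. There are three cases.
\begin{itemize}
\item If $o\ge\varrho/10$, then $|x_i[\cI]|\le2\varrho\le20\,o$.
\item If $o<\varrho/10$ and $\varrho\notin[\sqrt a/2,2]$, then $|F_i|\ge c\varrho$ on $\cI$. Hence $\Delta_i\ge c\varrho|x_i[\cI]|\ge\frac c2|x_i[\cI]|^2$.
\item Otherwise $0.45\sqrt a\le|x_i|\le2$ on $\cI$, and $|x_i[\cI]|\le o+2|\hat x_i[\cI]|$. As $F_i$ is radial, $\hat x_i[\cI]=\Pi(x_i(t_1))w_i[\cI]+\Xi_i(\cI)$. Since also $|\hat x_i[\cI]|\le2$, we get $|\hat x_i[\cI]|^2\le C|w_i[\cI]|^2+4|\Xi_i(\cI)|$.
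\end{itemize}
This proves~\eqref{eq:oneblock}.

Let $L$ be the length of the trajectory on $[0,t]$. At level $l$, cut $[0,t]$ into $2^l$ intervals that carry equal length, and let
\[
V^{(l)}=\sum_\cI\|x[\cI]\|^2,\qquad \Xi^{(l)}=\sum_\cI\sum_i|\Xi_i(\cI)| .
\]
By Cauchy--Schwarz and~\eqref{eq:basic}, $\sum_\cI\sum_i\Delta_i(\cI)\le4J_0$. We sum~\eqref{eq:oneblock} and absorb the term $C\nu^2V^{(l)}$ to obtain
\[
V^{(l)}\le C(J_0+\Xi^{(l)}).
\]
If $\cI$ has halves $\cI'$ and $\cI''$, then $\Xi_i(\cI)=\Xi_i(\cI')+\Xi_i(\cI'')+\Pi(x_i)[\cI']\,w_i[\cI'']$. Summed over $i$, the norms of the last terms are at most $C\nu\|x[\cI']\|\,\|x[\cI'']\|$. Hence $\Xi^{(l)}\le\Xi^{(l+1)}+C\nu V^{(l+1)}$, and so
\[
J_0+\Xi^{(l)}\le(1+C\nu)(J_0+\Xi^{(l+1)}).
\]
Choose $N$ with $1+L\le2^N\le2(1+L)$. An interval of level $N$ carries length at most $1$, so that
\[
\Xi^{(N)}\le C\sum_\cI\int_\cI\|x(t)-x(t_1)\|\,\|\dot w\|\,dt\le CL .
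\]
Therefore $V^{(0)}\le C(1+C\nu)^N(J_0+L)$, and Lemma~\ref{lem:length} completes the proof.
\end{proof}

\section{The primal flow as a rounding procedure}

This section is also deterministic. We assume (A1)--(A3) and take an arbitrary sequence of matrices $Q=I+\eps G$ with $\|G\|_\op\le3$. Since the sequences $Q$ and $\delta$ are arbitrary, all error terms are uniform in them. We set
\[
\ell=a^{-1}\log n,\qquad\text{so that }\eps\ell\to0\ \text{ and }\ e^{-a\ell}=1/n=o(\eps).
\]

\paragraph{The linear phase} We first follow the flow until shortly before it reaches the size of the interpolants.

\begin{lemma}\label{lem:linear}
There are a symmetric matrix $\tilde G$ with $\|\tilde G-G_{TT}\|_\op\le C\eps$, a number $\beta'=\beta+O(\eps\beta+\eps)$ and a time $t_0>\ell$ such that
\begin{equation}\label{eq:z}
e^{\ell}x(t_0-\ell)\approx z:=\sqrt{|T|}\;\frac{e^{\beta'\tilde G/2}}{\|e^{\beta'\tilde G/2}\|},
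\end{equation}
where $z$ is padded with zeros outside $T\times T$. The number $\beta'$ depends on the data only through the eigenvalues of $\tilde G$. An orthogonal change of the coordinates in $T$ conjugates $\tilde G$ accordingly. For equal labels, $\tilde G=G$.
\end{lemma}
\begin{proof}
The linearized system has the solution $\tilde x(t)=\sqrt\delta\,Y^{-1/2}e^{tM}Y^{1/2}Q^{1/2}$, where $M=Y^{1/2}QY^{1/2}=Y+O(\eps)$. Let $V$ be the direct rotation that takes the coordinates in $T$ to the spectral subspace of $M$ with eigenvalues near $1$. It is equivariant in the required sense, and $\|V-I\|_\op\le C\eps$ by~\cite{DK}. Since $Y-I$ vanishes on $T$,
\[
V^\top MV=(I+\eps\tilde G)\oplus M',\qquad \tilde G=G_{TT}+O(\eps),\qquad M'\preceq(1-a+C\eps)I .
\]
Let $\psi(t)=\sqrt\delta\,\|e^{t(I+\eps\tilde G)}\|$. Then $\psi'/\psi=1+O(\eps)$ and
\[
\big\|\tilde x(t)-\sqrt\delta\,e^{t(I+\eps\tilde G)}\oplus0\big\|\le C(\eps+e^{-at/2})\,\psi(t).
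\]
The cubic term of~\eqref{eq:normal} has norm at most $2\|x\|^3$, so Duhamel's formula gives
\[
\|x(t)-\tilde x(t)\|\le C\int_0^te^{(1+C\eps)(t-u)}\|x(u)\|^3du .
\]
By a continuity argument, this is at most $C\psi(t)^3$ as long as $\psi(t)\le c$.

Define $t_0$ by $\psi(t_0)^2=|T|$, and put $\beta'=2\eps t_0$. Then $2t_0=(1+O(\eps))\log(1/(r\delta))$, and $t_0-\ell\to\infty$ by (A3). Finally $e^{-\eps\ell\tilde G}=I+o(1)$ and $\psi(t_0-\ell)\le2\sqrt q\,e^{-\ell}\to0$. Evaluating the estimates above at $t_0-\ell$ gives~\eqref{eq:z}.
\end{proof}

\paragraph{The nonlinear phase} Let $w\in\R^{m\times k}$ have zero blocks outside $T$. Define $w^{[y]}$ by $w^{[y]}_i=|w_i|^y\hat w_i$, and define the {\bf seed} $\sigma(w)$ and the {\bf rounding} $\cR(w)$ by
\[
\sigma(w)_i=\begin{cases}w_i,&i\in T,\\ (Gw^{[y_i]})_i,&i\in S,\end{cases}
\qquad\qquad
\cR(w)_i=\sqrt{y_i}\;\frac{\sigma(w)_i}{|\sigma(w)_i|}.
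\]
For equal labels, $\cR$ just normalizes the blocks. The map $u\mapsto|u|^y\hat u$ is H\"older continuous of exponent $y$. Hence $w\approx w'$ implies $w^{[y]}\approx w'^{[y]}$ and $\sigma(w)\approx\sigma(w')$.

\begin{theorem}\label{th:round}
Let $z$ be as in~\eqref{eq:z}. For every fixed $\eta>0$, the solution of~\eqref{eq:normal} satisfies
\[
\tfrac1q\|x(\infty)-\cR(z)\|^2\le C\,N_\eta(\sigma(z))^{1/3}+o(1).
\]
\end{theorem}
\begin{proof}
Shift time so that $t_0=0$. In this proof, limits involving a block index are in probability with respect to a uniformly chosen index.

\emph{A priori bounds.} Since $\|x(-\ell)\|\to0$, we have $J(x(t))\le J(0)\le q/4$ for $t\ge-\ell$, where $J(0)$ is the value at the origin. Moreover $J(0)-J(x)\le\frac12\|x\|^2$, and $\dot K=2\tr(x^\top F)\le2(1+3\eps)K$. Together with~\eqref{eq:basic} and~\eqref{eq:z}, this gives for $t\ge-\ell$
\begin{equation}\label{eq:apriori}
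\sum_i|x_i(t)|^4\le Cq,\qquad \|x(t)\|\le C\sqrt q\min(1,e^t),\qquad \int_{-\ell}^t\|F\|^2du\le\|x(t)\|^2 .
\end{equation}
Cutting time into unit intervals, we deduce that for $y\in[0,1]$ and $t_1\in\{-\ell,\ell/2\}$
\begin{equation}\label{eq:intF}
\int_{t_1}^\ell e^{-yt}\|F\|\,dt\le C\sqrt q\int_{t_1}^\ell e^{-yt}\min(1,e^t)\,dt .
\end{equation}
By Minkowski's inequality, \eqref{eq:intF} also controls the mean square over $i$ of the corresponding integrals of $|(GF)_i|$.

\emph{A formula for one block.} We have $\dot x_i=(y_i-|x_i|^2)x_i+e_i$ with $e_i=\eps(GF)_i$. Put $h_i=\exp(2\int_{-\ell}^t|x_i|^2)$ and $v_i=e^{-y_it}\sqrt{h_i}\,x_i$. Then $\dot h_i=2e^{2y_it}|v_i|^2$, so that
\begin{equation}\label{eq:formula}
x_i(t)=v_i(t)\Big(e^{-2y_it}+2\int_{-\ell}^te^{2y_i(u-t)}|v_i(u)|^2du\Big)^{-1/2}.
\end{equation}
Also $\dot v_i=e^{-y_it}\sqrt{h_i}\,e_i$, and $0\le e^{-y_it}(\sqrt{h_i}-1)\le a^{-1/2}\sup|v_i|$, with suprema over $[-\ell,\ell]$. Setting
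\[
\zeta_i(t)=e^{y_i\ell}x_i(-\ell)+\int_{-\ell}^te^{-y_iu}e_i(u)\,du,
\]
we obtain $\sup|v_i-\zeta_i|\le a^{-1/2}\sup|v_i|\int_{-\ell}^\ell|e_i|$. By~\eqref{eq:intF} with $y=0$, the last integral is $O(\eps\ell)$ in mean square. Hence
\begin{equation}\label{eq:vzeta}
\sup|v_i-\zeta_i|=o(1)\sup|\zeta_i| .
\end{equation}

\emph{Blocks in $T$.} By~\eqref{eq:z}, \eqref{eq:vzeta} and~\eqref{eq:intF} with $y=1$, we have $\sup|v_i-z_i|\to0$. So for fixed $t$, Eq.~\eqref{eq:formula} gives $x_i(t)-\chi_i(t)\to0$, where
\[
\chi_i(t)=\frac{e^tz_i}{\sqrt{1+e^{2t}|z_i|^2}} .
\]

\emph{Blocks in $S$.} Fix a label value $y\le1-a$ and consider the blocks $j$ with $y_j=y$. We have $e^{y\ell}\|x(-\ell)\|\le C\sqrt q/n=o(\eps\sqrt q)$. Thus, by~\eqref{eq:intF}, $\sup|\zeta_j|=O(\eps)$ in mean square, and $\zeta_j$ varies by $o(\eps)$ on $[\ell/2,\ell]$. In particular $x_j(t)\to0=\chi_j(t)$ for fixed $t$. With the fourth moment bound in~\eqref{eq:apriori}, we conclude that $x(t)\approx\chi(t)$ for each fixed $t$.

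Now use $F=Q^{-1}\dot x$, integrate by parts, and apply dominated convergence, which is justified by~\eqref{eq:apriori}:
\[
\int_{-\ell}^\ell e^{-yt}F\,dt\approx y\int_\R e^{-yt}\chi(t)\,dt=c_y\,z^{[y]},\qquad c_y=y\int_\R\frac{e^{(1-y)t}}{\sqrt{1+e^{2t}}}\,dt\in(0,\infty).
\]
The equality follows by shifting $t$ by $\log|z_i|$ in block $i$. Multiplying by $G$ and using~\eqref{eq:vzeta}, we find that $v_j/\eps-c_y\sigma(z)_j\to0$ uniformly on $[\ell/2,\ell]$, while $v_j/\eps$ is bounded in probability on $[-\ell,\ell]$.

\emph{The end point.} By~\eqref{eq:apriori} there is $t_*\in[\ell-1,\ell]$ with $\|F(x(t_*))\|^2\le Cq$, and hence $\sum_i|x_i(t_*)|^6\le Cq$. Since $e^{-y_it_*}=o(\eps)$, Eq.~\eqref{eq:formula} shows that $x_i(t_*)-\cR(z)_i\to0$ on the set of indices with $|\sigma(z)_i|>\eta$. We apply H\"older's inequality to the remaining $q(N_\eta(\sigma(z))+o(1))$ indices and get
\[
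J(x(t_*))+\|x(t_*)-\cR(z)\|^2\le q\big(CN_\eta(\sigma(z))^{1/3}+o(1)\big).
\]
Finally we apply Theorem~\ref{th:drift} from time $t_*$. Since $q^{C\eps}\to1$, it gives $\|x(\infty)-x(t_*)\|^2\le C(1+J(x(t_*)))$.
\end{proof}

\section{The range of the regularization problem}

We return to random data and compute the denominator of $\cE$. For equal labels the next result is the Wishart analogue of a theorem in~\cite{MS}. The dual certificate in the proof is suggested by Lehner's formula for the norm of a free operator~\cite{Leh}.

\begin{proposition}\label{prop:range}
The maximum and the minimum of $H$ over the feasible set tend to $H_*$ and $-H_*$, where $H_*=2\av{\sqrt y}\sqrt{\av y}$. Consequently
\begin{equation}\label{eq:EH}
\cE=\tfrac12\big(1-H(x(\infty))/H_*\big)+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Let $g=\sqrt{y/\av y}$, viewed both as a function of the label and as a diagonal $m\times m$ matrix. Note that $\av{g^2}=1$.

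\emph{Upper bound on $|H|$.} Let $\xi_0\in\R$, $\xi\in\R^m$ and $\xi'\in\R^n$ be independent standard Gaussians. On unit vectors $u,v$, the processes $\sqrt n\,v^\top Bu+\xi_0$ and $\xi^\top u+\xi'^\top v$ have equal variances. The covariances of the first dominate those of the second, with equality when the two values of $u$ coincide. The inequalities of Slepian and Gordon~\cite{Gor} therefore give, for each sign and for $\psi(u)=\frac{\sqrt m}2u^\top g^{-1}u$,
\[
\E\max_{\|u\|=1}\big(\pm\sqrt n\|Bu\|-\psi(u)\big)\le\pm\E\|\xi'\|+\E\max_{u\in\R^m}\big(\xi^\top u-\psi(u)\big)\le\pm\sqrt n+1+\frac{\tr g}{2\sqrt m}.
\]
By Gaussian concentration, the maximum on the left is within $O(1)$ of its mean. Since $\sqrt n\|Bu\|=\sqrt n+\frac{\sqrt m}2(u^\top Gu+O(\eps))$, we obtain $\pm G\preceq g^{-1}+(\av g+o(1))I$. For feasible $x$ this yields $|H(x)|\le\av{y/g}+\av g\av y+o(1)=H_*+o(1)$.

\emph{Attainment.} By orthogonal invariance and (W1), $G$ converges in joint moments to a standard semicircular element free from $g$~\cite{CS}. We use the Fock model of this limit~\cite{Shl}. Let $\mathcal H$ be the $L^2$ space of the label distribution. On $\bigoplus_{k\ge1}\mathcal H^{\otimes k}$, a function of the label acts on the first factor, and $G$ acts as $L+L^*$, where $Lf=1\otimes f$. The normalized trace becomes the vector state of $1\in\mathcal H$.

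The vectors $f_k=g^{\otimes k}$, $k\ge1$, are orthonormal. With $f_0=0$ they satisfy
\[
L^*f_k=\av gf_{k-1},\qquad f_{k+1}=g\big((L+L^*)f_k-\av gf_{k-1}\big).
\]
So there is a noncommutative polynomial that sends $1$ to $N^{-1/2}\sum_{k\le N}(\pm1)^kf_k$. Let $P$ be its value at the matrices $(g,G)$. For every function $\phi$ of the label,
\[
\tfrac1m\tr(P^\top\phi P)\to\av{\phi g^2},\qquad \tfrac1m\tr(P^\top GP)\to\pm2\av g(1-1/N).
\]
The matrix $PP^\top$ has bounded norm, and its law is invariant under conjugation by orthogonal matrices that commute with $g$. So each diagonal entry is within $O(m^{-1/2})$, in mean square, of the average over its label class. That average tends to the value of $g^2$ on the class. Hence $\sqrt{\av y/r}\,P\approx x$ for a feasible $x$, and $H(x)\to\pm H_*(1-1/N)$. Now let $N\to\infty$.

Eq.~\eqref{eq:EH} follows from~\eqref{eq:KH} and Corollary~\ref{cor:feas}.
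\end{proof}

\section{Equal labels and the rank one bottleneck}

In this section $y_i=1$ for all $i$, so that $H_*=2$. Let $o_1,\dots,o_m$ be the eigenvectors of $G$. They form a Haar distributed orthogonal matrix, independent of the eigenvalues. Multiplication on the right by an orthogonal matrix commutes with $\cR$ and preserves $H$. We may thus replace $z$ by the matrix with columns
\begin{equation}\label{eq:weights}
\sqrt{qp_k}\,o_k,\qquad p_k=\frac{e^{\beta'\lambda_k}}{\sum_le^{\beta'\lambda_l}},\qquad \beta'=\beta(1+o(1)).
\end{equation}
The rank one bottleneck corresponds to $p_1\to1$.

\paragraph{The weights} For $0<\tau<\infty$, let $p^\tau_k=e^{-\tau\Lambda_k}/\sum_le^{-\tau\Lambda_l}$, and let $p^\infty=(1,0,0,\dots)$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item If $\beta=o(m^{2/3})$, then $p_1\to0$.
\item If $\beta\to b\in[0,\infty)$, then $\sum p_k\lambda_k\to2\mathsf I_2(2b)/\mathsf I_1(2b)$, read as $0$ for $b=0$. If $\beta\to\infty$, then $\sum p_k\lambda_k\to2$.
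\item If $\beta/m^{2/3}\to\tau\in(0,\infty]$, then $p$ converges in distribution to $p^\tau$ in $\ell^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, (W2) gives $p_N/p_1\to1$ for each fixed $N$, so $p_1\le1/N+o(1)$.

Item 2 follows from (W1). For finite $b$, the Laplace transform of the semicircle law is $\mathsf I_1(2b)/b$, with derivative $2\mathsf I_2(2b)/b$. For $\beta\to\infty$, a positive fraction of the eigenvalues exceeds $2-\eta$, so those below $2-2\eta$ have total weight $O(e^{-\beta'\eta})$.

For item 3, the eigenvalues of $Q/(1+\eps)^2$ are $1-\eps m^{-2/3}\mu_k/(1+\eps)^2$. Hence (W3) shows that $\sum_ke^{-c\max(\mu_k,0)}$ is bounded in probability for every $c>0$. In particular $\sum_ke^{-\tau\Lambda_k}$ is almost surely finite. Fix $0<c<\tau/2$. For large $q$, on the event $\mu_N\ge0$,
\[
\sum_{k>N}p_k\le\sum_{k>N}e^{-2c(\mu_k-\mu_1)}\le e^{2c\mu_1-c\mu_N}\sum_ke^{-c\max(\mu_k,0)} .
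\]
By (W2), the right side tends to zero as $q\to\infty$ and then $N\to\infty$. The ratios of the first $N$ weights converge jointly, again by (W2).
\end{proof}

\paragraph{The cost of rounding} Let $\xi_1,\xi_2,\dots$ be independent $N(0,I_r/r)$ vectors. For a deterministic probability vector $p$, define
\[
\Phi(p)=\sum_kp_k\Big(\E\frac{|\xi_k|^2}{\sqrt{\Sigma_p}}\Big)^2,\qquad \Sigma_p=\sum_kp_k|\xi_k|^2 .
\]
To interpret this, consider the unit vector $\vartheta=(\sqrt{p_k}\,\xi_k/\sqrt{\Sigma_p})_k$ in the Hilbert space of square integrable random sequences. The sequences with $\xi_k$ in position $k$ and zeros elsewhere are orthonormal, and $\Phi(p)$ is the squared norm of the projection of $\vartheta$ on their closed span. This gives
\begin{equation}\label{eq:Phi}
\gamma_r=(\E|\xi_1|)^2=\Phi(p^\infty)\le\Phi(p)<1 .
\end{equation}
Indeed, $\vartheta$ is not in the span, because $\Sigma_p$ is not constant. On the other hand, its inner product with the unit vector $(\sqrt{p_k}\,\xi_k)_k$ of the span is $\E\sqrt{\Sigma_p}$, which is at least $\E|\xi_1|$ by concavity.

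\begin{theorem}[Equal labels]\label{th:equal}
Assume (A1), $y_i=1$ for all $i$, and $\delta\le n^{-3}$.
\begin{enumerate}
\item[(a)] If $\beta\to b\in[0,\infty)$, then $\cE\to\frac12\big(1-\mathsf I_2(2b)/\mathsf I_1(2b)\big)$.
\item[(b)] If $\beta\to\infty$ and $\beta/m^{2/3}\to0$, then $\cE\to0$.
\item[(c)] If $\beta/m^{2/3}\to\tau\in(0,\infty)$, then $\cE\to\frac12(1-\Phi(p^\tau))$ in distribution.
\item[(d)] If $\beta/m^{2/3}\to\infty$, then $\cE\to\frac12(1-\gamma_r)$. This holds uniformly over all smaller $\delta$, and so also when $\delta\to0$ before $q\to\infty$.
\end{enumerate}
In particular, $\cE\to0$ if and only if $\sqrt{n/m}\ll\log(1/\delta)\ll n^{1/2}m^{1/6}$. The spectral ratio $\|X(\infty)\|_\op/\tr X(\infty)$ tends to $0$ in case (b) and to $1$ in case (d).
\end{theorem}
\begin{proof}
Condition on the eigenvalues. We have $|z_i|^2=\sum_kp_k\omega_{ik}$, where $\omega_{ik}=q|(o_k)_i|^2$ is $q$ times a Beta$(\frac r2,\frac{m-r}2)$ variable. It has mean $1$ and variance at most $2$, and $\E\,\omega_{ik}^{-1/4}\le C$. For fixed $i$, the $\omega_{ik}$ are exchangeable with constant sum, and so they are negatively correlated. With~\eqref{eq:smallball} we obtain
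\begin{equation}\label{eq:rows}
\E|z_i|^{-1/2}\le C,\qquad \E(|z_i|^2-1)^2\le2p_1 .
\end{equation}
The first bound gives $\E N_\eta(z)\le C\sqrt\eta$, so $x(\infty)\approx\hat z$ by Theorem~\ref{th:round}. By~\eqref{eq:EH}, it remains to compute $H(\hat z)$.

In cases (a) and (b) we have $p_1\to0$. The second bound in~\eqref{eq:rows} then gives $\hat z\approx z$. As $H(z)=\sum p_k\lambda_k$, the claims follow from Lemma~\ref{lem:weights}.

In cases (c) and (d), Lemma~\ref{lem:weights} and Skorokhod's representation allow us to assume that the eigenvalues are deterministic and bounded, that $p\to p^*$ in $\ell^1$, that $\lambda_k\to2$ for each fixed $k$, and that $\frac1m\sum\lambda_k\to0$. We show that $H(\hat z)\to2\Phi(p^*)$.

Keep the first $N$ columns of $z$, set the others to zero, and normalize the blocks. Call the result $\theta$ and its columns $\theta^k$. By~\eqref{eq:normalize}, $\frac1q\E\|\theta-\hat z\|^2$ tends to zero as $q\to\infty$ and then $N\to\infty$. We have
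\[
H(\theta)=\frac1q\sum_{k\le N}\sum_{l=1}^m\lambda_l\,(o_l^\top\theta^k)^2 .
\]
The matrix $\theta$ depends only on $o_1,\dots,o_N$. Given these, the vector $(o_l^\top\theta^k)_{l>N}$ is uniform on a sphere of radius at most $\sqrt q$. Since the eigenvalues have average $o(1)$, the terms with $l>N$ contribute $o(1)$.

The empirical law of the blocks of $\sqrt q\,(o_1,\dots,o_N)$ converges, together with its second moments, to the law of $(\xi_1,\dots,\xi_N)$. So for $k,l\le N$,
\[
\frac{o_l^\top\theta^k}{\sqrt q}\to\E\,\frac{\sqrt{p^*_k}\;\xi_l^\top\xi_k}{(\sum_{j\le N}p^*_j|\xi_j|^2)^{1/2}} .
\]
This vanishes for $l\ne k$ by symmetry. For $l=k$ it is a coefficient in the projection that defines $\Phi$, with $p^*$ truncated. The truncated vectors $\vartheta$ converge in norm as $N\to\infty$, and hence $H(\hat z)\to2\Phi(p^*)$.

The uniformity in (d) holds because $p_1$ increases with $\beta'$ and Theorem~\ref{th:round} is uniform in $\delta$. The limits in (a), (c) and (d) are almost surely positive, by $\mathsf I_2<\mathsf I_1$ and~\eqref{eq:Phi}. Passing to subsequences gives the equivalence. Finally, the spectral ratio equals $\|\hat z\|_\op^2/q+o(1)$. In (b) this is $p_1+o(1)$, and in (d) the matrix $\hat z$ is within $o(\sqrt q)$ of a matrix of rank one.
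\end{proof}

\section{Unequal labels}

By Theorem~\ref{th:round}, a block with a smaller label takes its direction from its correlations with the blocks in $T$. We show that the correlations within $S$ are then wasted. The difficulty is that $z$ depends on $B_S$ when $\delta$ is very small. We first treat matrices that do not.

\paragraph{Decoupling} Let $w\in\R^{m\times k}$ have zero blocks outside $T$. Write $\E_S$ for the expectation over $B_S$, with $B_T$ and $w$ held fixed, and set
\[
\bar H(w)=H(\hat w)+\frac2q\sum_{j\in S}\E_S\tr\big((G\hat w)_j^\top\cR(w)_j\big).
\]

\begin{lemma}\label{lem:decouple}
Fix $\eta>0$, and consider a family of $e^{o(q)}$ such matrices $w$, determined by $B_T$ and by randomness independent of $B$. Uniformly over the family,
\[
H(\cR(w))-\bar H(w)\to0,\qquad N_\eta(\sigma(w))-\E_SN_\eta(\sigma(w))\to0,\qquad \bar H(w)\le2\sqrt\kappa\,\av{\sqrt y}+o(1).
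\]
\end{lemma}
\begin{proof}
Condition on $B_T$ and on the family, and write $B_T=WQ_{TT}^{1/2}$ with $W^\top W=I$. The matrix $Z=\eps^{-1}B_S^\top W$ has independent $N(0,1/m)$ entries, and
\[
G_{ST}=ZQ_{TT}^{1/2},\qquad G_{SS}=\eps ZZ^\top+G',\qquad G'=\eps^{-1}\big(B_S^\top(I-WW^\top)B_S-I\big).
\]
Here $G'$ is independent of $Z$, and $\|\eps ZZ^\top\|_\op\to0$.

Fix $w$. The pairs $((G\hat w)_j,\sigma(w)_j)$, $j\in S$, are independent centered Gaussians, with $\E_S|(G\hat w)_j|^2\le\kappa+o(1)$. The cross term of $H(\cR(w))$ and the fraction $N_\eta(\sigma(w))$ are thus averages of independent, uniformly sub-Gaussian variables. A deviation of fixed size from their means has probability at most $2e^{-cq}$, where $c$ depends on that size.

Given $Z$, the matrix $x=\cR(w)_S$ is fixed. The quantity $\frac1q\tr(x^\top G'x)$ is a combination of terms $u^\top G'u$ with $\|u\|=1$, with nonnegative weights of sum at most one. Each term has the law of $(\chi^2_{n-r|T|}/n-1)/\eps$, whose mean is $O(\eps)$. The Chernoff bound for such a variable passes to the combination by Jensen's inequality. A deviation of fixed size has probability at most $2e^{-cn\eps^2}=2e^{-cm}$. A union bound over the family proves the two limits.

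By (W1), applied to $B_T$, we have $\|G_{TT}\|_\op\to2\sqrt\kappa$. Hence
\[
\bar H(w)\le2\sqrt\kappa\,\frac{|T|}q+\frac{2\sqrt\kappa}q\sum_{j\in S}\sqrt{y_j}+o(1)=2\sqrt\kappa\,\av{\sqrt y}+o(1).\qedhere
\]
\end{proof}

\paragraph{The best scale and the vanishing scale} Define
\[
s=\frac\kappa{\av y}=\lim\frac{\sum_{i\in T}y_i}{\sum_iy_i},\qquad \rho(y)=\frac{\E|\xi_1|^y}{(\E|\xi_1|^{2y})^{1/2}} .
\]
We have $s<1$ unless all labels are equal, and $\rho(1)=\sqrt{\gamma_r}$.

\begin{theorem}[Unequal labels]\label{th:unequal}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] For every choice of $\delta$, we have $\cE\ge\frac12(1-\sqrt s)-o(1)$.
\item[(b)] If $1\ll\beta\ll\min(m^{2/3},1/\eps)$, then $\cE\to\frac12(1-\sqrt s)$.
\item[(c)] There are $\delta_q>0$ such that, uniformly in $\delta\le\delta_q$,
\[
\cE\to\frac12\Big(1-\sqrt{s\gamma_r}\;\frac{\av{\sqrt y\,\rho(y)}}{\av{\sqrt y}}\Big).
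\]
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $2\sqrt\kappa\av{\sqrt y}=\sqrt s\,H_*$. Let $z^0$ be defined by~\eqref{eq:z} with $\beta G_{TT}$ in place of $\beta'\tilde G$, so that it depends only on $B_T$. For symmetric $A,A'$, Duhamel's formula and H\"older's inequality for Schatten norms give $\|e^A-e^{A'}\|\le\|A-A'\|_\op\max(\|e^A\|,\|e^{A'}\|)$. Hence
\begin{equation}\label{eq:z0}
z\approx z^0\qquad\text{whenever }\eps\beta\to0 .
\end{equation}

(a) We reduce the number of columns by a Johnson--Lindenstrauss sketch. Fix $k$, and let $\Omega\in\R^{m\times k}$ have independent $N(0,1/k)$ entries, independent of the data. Passing to subsequences, we may assume that $\beta$ is bounded or tends to infinity.

\emph{Step 1: a small family.} We claim that there is a subspace $\cV$ of the coordinates in $T$, of dimension $o(q)$ and determined by $(B_T,\Omega)$, such that $z\Omega$ is within $o(\sqrt q)$ of a matrix with columns in $\cV$. For bounded $\beta$, take the column span of $z^0\Omega$ and use~\eqref{eq:z0}. For $\beta\to\infty$, the proof of Lemma~\ref{lem:weights}(2), applied to $\tilde G$, shows that
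\[
D:=\tfrac1q\tr\big(z^\top(\lambda_{\max}(G_{TT})I-G_{TT})z\big)\to0 .
\]
Choose a deterministic sequence $\iota\to0$ with $D/\iota\to0$. Let $\cV$ be spanned by the eigenvectors of $G_{TT}$ with eigenvalue within $\iota$ of the largest. Its dimension is $o(q)$ by (W1), and the part of $z$ orthogonal to it has squared norm at most $qD/\iota$. This proves the claim.

Take a net of mesh $\iota'\sqrt q$ in the ball of radius $\sqrt q/\iota'$ of $\cV^k$. If $\iota'\to0$ slowly enough, the net has $e^{o(q)}$ points, and one of them satisfies $w\approx z\Omega$. Lemma~\ref{lem:decouple} applies to this $w$.

\emph{Step 2: few seeds are small.} The law of $\tilde G$ is orthogonally invariant, so the first bound in~\eqref{eq:rows} holds for $i\in T$. By~\eqref{eq:smallball}, $\E|(z\Omega)_i|^{-1/2}\le C$ as well, with $C$ independent of $k$. Let $\eta<1$. Outside an event of probability $C\eta^{1/4}$, the average of $|(z\Omega)_i|^{-1/2}$ over $T$ is at most $\eta^{-1/4}$. In that case at most $(C\eta^{1/4}+o(1))q$ blocks of $w$ in $T$ have norm below $\eta$, and Jensen's inequality gives $\|w^{[y]}\|^2\ge c\eta q$ for each label $y$. Each Gaussian block $\sigma(w)_j$, $j\in S$, then has norm below $\eta$ with $\E_S$-probability at most $C\eta^{1/4}$. By Lemma~\ref{lem:decouple},
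\begin{equation}\label{eq:nondeg}
\limsup_q\E N_\eta(\sigma(w))\le C\eta^{1/4},\qquad\text{with $C$ independent of $k$.}
\end{equation}

\emph{Step 3: removing the sketch.} For a fixed block $u\neq0$, the ratio $t=|u\Omega|/|u|$ satisfies $\E(t-1)^2\le2/k$. For $y\in[0,1]$,
\[
|(u\Omega)^{[y]}-u^{[y]}\Omega|=|u|^y\,|t^y-t|\le|u|^y\,|t-1| .
\]
Since $\sigma(w)\approx\sigma(z\Omega)$, it follows that both $\frac1q\|\sigma(w)-\sigma(z)\Omega\|^2$ and $\frac1q\sum_i(|\sigma(w)_i|-|\sigma(z)_i|)^2$ tend to zero as $q\to\infty$ and then $k\to\infty$. The second limit transfers~\eqref{eq:nondeg} to $\sigma(z)$, so $x(\infty)\approx\cR(z)$ by Theorem~\ref{th:round}. The first limit, with~\eqref{eq:normalize} and the case $y=0$ above, shows that $\frac1q\|\cR(w)-\cR(z)\Omega\|^2\to0$ in the same iterated limit. Given the data, $H(\cR(z)\Omega)$ has mean $H(\cR(z))$ and variance at most $C/k$. We conclude from Lemma~\ref{lem:decouple} that $H(x(\infty))\le\sqrt s\,H_*+o(1)$. By~\eqref{eq:EH} this is (a).

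(b) We use~\eqref{eq:z0} and the family $\{z^0\}$. Lemma~\ref{lem:weights} and~\eqref{eq:rows}, applied to $B_T$, give
\[
\|z^0\|_\op^2=o(q),\qquad (z^0)^{[y]}\approx\hat z^0\approx z^0,\qquad H(z^0)\to2\kappa^{3/2}.
\]
For $j\in S$, the squared norm of the Gaussian block $(Gz^0)_j$ has mean $\kappa+o(1)$ and variance $O(\|z^0\|_\op^2/q)$. So the seeds in $S$ have norm close to $\sqrt\kappa$ and are aligned with $(G\hat z^0)_j$. It follows that $x(\infty)\approx\cR(z^0)$ and that $\bar H(z^0)\to2\sqrt\kappa\av{\sqrt y}$.

(c) The largest eigenvalue of $I+\eps\tilde G$ is that of $Y^{1/2}QY^{1/2}$, and so it is almost surely simple. Let $u$ be its unit eigenvector. If $\delta_q$ is small enough, then $z\approx\sqrt{|T|}\,uu^\top$ uniformly in $\delta\le\delta_q$. No sketch is needed: Steps 1 and 2 apply to the single column $\sqrt{|T|}\,u$. They provide $w\approx\sqrt{|T|}\,u$ with $x(\infty)\approx\cR(w)u^\top$ and $H(x(\infty))=\bar H(w)+o(1)$.

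The computation in Theorem~\ref{th:equal}(d), applied to the orthogonally invariant matrix $\tilde G$, gives $H(\hat w)\to2\kappa^{3/2}\gamma_r$. For $j\in S$, the vectors $(G\hat w)_j$ and $\sigma(w)_j$ are made of $r$ independent Gaussian pairs. The correlation in each pair is
\[
\frac{\hat w^\top w^{[y_j]}}{\|\hat w\|\,\|w^{[y_j]}\|}+o(1)=\rho(y_j)+o(1),
\]
because the blocks of $\sqrt{|T|}\,u$ are asymptotically distributed as $\xi_1$. By Gaussian regression, the $j$th term in the sum defining $\bar H(w)$ tends to $\sqrt{y_j}\,\rho(y_j)\sqrt{\kappa\gamma_r}$. As $\rho(1)=\sqrt{\gamma_r}$, the total is $2\sqrt{\kappa\gamma_r}\,\av{\sqrt y\,\rho(y)}$, and~\eqref{eq:EH} concludes the proof.
\end{proof}

\section{Conclusion}

For random data in the regime (A1)--(A3), the relative error of the primal flow vanishes exactly when the labels are equal and $1\ll\beta\ll m^{2/3}$. In that window the linear phase has selected the edge of the spectrum, but has not yet selected finitely many eigenvectors. The blocks of the state then have nearly equal norms, and the constraints are met at almost no cost. After the rank one bottleneck the norms of the blocks fluctuate, and equalizing them costs the factor $\gamma_r$. In the tame experiments of~\cite{Bel}, a small error goes together with a spectral ratio close to one. For the data considered here, the error vanishes only when the spectral ratio tends to zero.

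Unequal labels cause a loss that no small $\delta$ removes. With $N$ equally frequent values in $[\frac12,1]$, for instance, $s\le2/N$, and the limiting error is at least $\frac12(1-\sqrt{2/N})$. For large $N$ the flow does hardly better than an interpolant that ignores the correlations between measurements.

\paragraph{What is left open?} Our proofs do not cover labels with a continuous distribution, for which Theorem~\ref{th:unequal} suggests the limit $\frac12$. They also do not cover $m$ proportional to $n$, where $K_{\max}/K_{\min}$ stays away from one. We expect the window $1\ll\log(1/\delta)\ll n^{2/3}$ to persist there for equal labels, but the blocks no longer decouple in the nonlinear phase.

\end{document}
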